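# A Price Smoothness Threshold for Exact Turnpikes in District Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact turnpikes have been proposed as a basis for predictive control of district heating networks (DHNs). The available analysis takes prices to be sufficiently smooth, and this paper asks how much smoothness is needed. For the box-constrained linear-quadratic problem of DHN operation, let $N$ be the number of differentiations of the switching function after which an input appears, and assume $2\le N<\infty$. We show that adding nondegenerate Gaussian noise of any smoothness $H<N$ to a smooth price almost surely prevents the optimal trajectory from a given initial state from meeting any other one. For every $\beta<N$, almost every price of Hölder class $C^\beta$, in the sense of prevalence, admits no exact turnpike. No convexity is needed. Conversely, under convexity, nondegeneracy and hyperbolicity conditions, optimal trajectories on long horizons do meet for an open set of $C^\beta$ prices whenever $\beta\ge N$. The turnpike is then exact if, in addition, the optimality pencil has no finite eigenvalues. Ring networks realize every even threshold $N\ge4$.

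## I. Introduction

District heating networks (DHNs) with several producers can store heat in their pipes and shift production to cheap hours. Their economic operation therefore leads to optimal control problems (OCPs) with time-varying prices. The analysis of predictive controllers for such problems often rests on the turnpike property, which is closely tied to dissipativity [2]. In its strongest form, called exactness, optimal solutions coincide with one trajectory except on a set of times of bounded measure.

In [3], stationary exact turnpikes are linked to singular arcs. In [1], this approach is carried over to DHNs with time-varying data, and singular arcs are expressed through the matrix pencil of the optimality system. Regularity and index of such pencils are studied in [4], and exponential turnpikes are derived by flatness methods in [5]. The prices in [1] are assumed to be sufficiently smooth, and a footnote relates the required smoothness to the index of the pencil. Market prices, however, are commonly modeled by rough processes.

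For rough prices the formula for the singular arc loses its meaning. This does not decide the fate of exactness, because an exact turnpike need not be a singular arc. The optimal input is a discontinuous function of the costate, so one bang-bang trajectory could run into another in finite time. In particular, the theorem of [6], that minimizers are bang-bang for Baire-generic $L^\infty$ perturbations of the cost, leaves the question open. We thus ask: *how smooth must prices be for exact turnpikes to persist?*

We treat this as a backward uniqueness problem for the Pontryagin Maximum Principle (PMP). Noise is known to restore uniqueness for ordinary differential equations. Fractional noise of smoothness $H$ does so for drifts of Hölder class $\alpha>1-1/(2H)$, see [7] for $H<1$, [8] for noninteger $H>1$, and [9] for a formulation through prevalence. This condition admits discontinuous drifts only for $H<1/2$, and it concerns initial value problems. The PMP is a boundary value problem with a discontinuous right-hand side, and its solution depends on future prices.

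The paper makes three contributions. They are stated in terms of the order $N$ of the optimality system, assumed to satisfy $2\le N<\infty$.

First, for Gaussian price noise of any smoothness $H<N$ that is nondegenerate across producers, we prove a transfer principle. The optimal switching function inherits the almost sure properties of the zero-input switching function conditioned to vanish at finitely many points (Theorem 1).

Second, we deduce that, for a given initial state and horizon, the optimal trajectory almost surely meets no other one (Theorem 2). For $\beta<N$, almost no $C^\beta$ price has an exact turnpike (Corollary 1).

Third, we show that under convexity, nondegeneracy and hyperbolicity conditions, $N$ is the sharp threshold for trajectories to meet. It is also sharp for exactness if the pencil has no finite eigenvalues (Theorem 3).

To our knowledge, no such threshold was known. The proof of Theorem 1 draws on nonlinear transformations of Gaussian measures [11] and on the Kac–Rice method [12]. Finite-time arrival at singular arcs, as in Theorem 3, is classical for Fuller-type problems [13], and we obtain it by the energy method for free boundaries [14].

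*Notation.* The Lebesgue measure is $\mu$, the $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and $e_i$ is the $i$-th unit vector. We write $W^{a,2}$ for Sobolev spaces on $[0,T]$ and $C_T=C([0,T],\mathbb R^m)$. For $\beta>0$, $C^\beta$ is the Banach space of functions with bounded derivatives of orders $0,\dots,\lceil\beta\rceil-1$, the last being Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. Thus $C^N=W^{N,\infty}$. The dyadic intervals of level $l$ are $[jT2^{-l},(j+1)T2^{-l}]\subset[0,T]$. The letter $c$ denotes positive deterministic constants and $R$ almost surely (a.s.) finite random variables. Both may change from line to line.

## II. Preliminaries and Problem Statement

### A. Optimal control formulation for DHNs

We use the model of [1]. The DHN is a directed graph with $n$ vertices and constant mass flows on its edges. The vertex temperatures obey
$$\dot x=Ax+Bu+Ed,\qquad x(0)=x_0, \tag{1}$$
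where $A=-A_L-\mathrm{diag}(\kappa)$ consists of the flow Laplacian and positive heat loss coefficients. For $i\ne j$, the entry $A_{ij}$ is the mass flow from vertex $j$ to vertex $i$. By mass conservation, the rows and columns of $A_L$ sum to zero, so $A+A^\top\prec0$. The columns of $B$ are the unit vectors of the $m$ producers, and $d$ is the demand. The input lies in a box $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_m$ of nondegenerate compact intervals.

Given a continuous price $p$, the problem $\mathcal{OCP}_T(x_0)$ is
$$\min_{u\in L^1([0,T],\mathcal U)}\int_0^T \Big(\tfrac12x^\top Qx+u^\top Sx+x^\top r+u^\top p\Big)\,dt\quad\text{s.t. (1)}, \tag{2}$$
where $Q$ is symmetric and $S\in\mathbb R^{m\times n}$. Optimal pairs are denoted by $z_T^\star=(x_T^\star,u_T^\star)$.

**Assumption 1.** The functions $d,r$ belong to $C^\beta([0,\infty))$ for all $\beta$. The set $\mathcal X_0$ of initial states is compact and has at least two points. □

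**Definition 1 (Exact turnpike and merging).**

(i) The OCP has an *exact turnpike* [1, Def. 3] if there are an admissible pair $\bar z$ on $[0,\infty)$ and $\nu<\infty$ such that $\mu\{t\in[0,T]:z_T^\star(t)\ne\bar z(t)\}\le\nu$ for all $x_0\in\mathcal X_0$, all $T>0$ and all optimal pairs.

(ii) $\mathcal{OCP}_T(x_0)$ *admits merging* if one of its optimal state trajectories agrees at some time with an optimal state trajectory of $\mathcal{OCP}_T(x_0')$ for some $x_0'\in\mathbb R^n\setminus\{x_0\}$. □

An exact turnpike implies merging for all $x_0\in\mathcal X_0$ and $T>2\nu$.

### B. Recap – The optimality system and its order

With the costate $\lambda$ and $\zeta=(x,\lambda)$, the PMP reads
$$\begin{aligned}&\dot\zeta=\mathbf A\zeta+\mathbf Bu+(Ed,-r),\qquad x(0)=x_0,\quad\lambda(T)=0,\\ &u(t)\in\operatorname*{argmin}_{v\in\mathcal U}v^\top s(t),\qquad s=\mathbf C\zeta+p,\end{aligned}\tag{3}$$
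where $s$ is the switching function and
$$\mathbf A=\begin{bmatrix}A&0\\-Q&-A^\top\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}B\\-S^\top\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}S&B^\top\end{bmatrix}.$$
Singular arcs, on which $s=0$, are governed by the pencil $\varsigma D-M$ with $D=\mathrm{diag}(I_{2n},0)$ and $M=\left[\begin{smallmatrix}\mathbf A&\mathbf B\\\mathbf C&0\end{smallmatrix}\right]$. The *order* $N$ is the least positive integer such that
$$\Lambda:=\mathbf C\mathbf A^{N-1}\mathbf B\neq0 .$$

**Assumption 2.** The order satisfies $2\le N<\infty$. □

The condition $N\ge2$ says that $SB$ is symmetric, which is Goh's condition. The order is finite whenever the pencil is regular. If $\Lambda$ is invertible, the pencil has index $N+1$.

The homogeneous system
$$\dot\zeta=\mathbf A\zeta+\mathbf Bv,\qquad y=\mathbf C\zeta \tag{4}$$
satisfies
$$y^{(a)}=\mathbf C\mathbf A^a\zeta\quad(a<N),\qquad y^{(N)}=\Lambda v+\mathbf C\mathbf A^N\zeta. \tag{5}$$
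Fix $T$ and $x_0$. Let $\mathcal Kv$ be the output of (4) under the conditions $x(0)=0$, $\lambda(T)=0$. These give $\lambda(0)=\int_0^T\Gamma(\tau)v(\tau)\,d\tau$ with smooth $\Gamma$. Hence $\mathcal K$ has the continuous kernel
$$K(t,\tau)=K_0(t,\tau)+1_{\{t>\tau\}}V(t-\tau),\qquad V(t)=\mathbf Ce^{\mathbf At}\mathbf B=O(|t|^{N-1}), \tag{6}$$
with smooth $K_0$.

Let $g$ be the function $\mathbf C\zeta+p$ obtained from the first line of (3) with $u=0$. Then $g-p$ is smooth and independent of $p$. Up to an additive constant, the cost and its gradient are
$$J(u)=\langle g,u\rangle+\tfrac12\langle u,\mathcal Ku\rangle,\qquad s=g+\mathcal Ku .$$
Since $\mathcal K:L^2\to C_T$ is compact, $J$ is weakly continuous on the admissible inputs, and minimizers exist.

### C. Random and prevalent prices

As in [1], the price is known over the whole horizon. Thus (2) is solved separately for each realization.

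**Assumption 3.** Let $0<H<N$, $\vartheta:=\max\{\frac12,H+1-N\}$, and $p=p_0+\xi$.

(i) The process $\xi$ is centered and Gaussian. On every $[0,T]$, its paths lie in $C^\beta$ for all $\beta<H$, and $W^{H+1/2,2}([0,T],\mathbb R^m)$ embeds continuously into its Cameron–Martin space $\mathcal H$.

(ii) The function $p_0$ is deterministic and continuous. If $H\ge1$, it is locally of class $C^\beta$ for some $\beta<H$ with
$$\frac{N(H-\beta)}{N-\beta}<1-\vartheta. \tag{7}$$
□

Since $\vartheta<1$, part (ii) holds for every smooth $p_0$. Part (i) holds if the components of $\xi$ are independent Matérn processes, that is, stationary with spectral density proportional to $(1+\varpi^2)^{-H-1/2}$. The amplitude may be arbitrarily small, and $H=\frac12$ gives Ornstein–Uhlenbeck prices.

We use standard facts on Gaussian measures [15]. Translations by elements of $\mathcal H$ preserve null sets. Each $f\in\mathcal H$ has a Paley–Wiener integral $\mathsf W(f)$, which is linear in $f$ and centered Gaussian with variance $\|f\|_{\mathcal H}^2$. If $f\in\mathcal H\setminus\{0\}$ vanishes on a set $\mathcal T$, the reproducing property gives
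$$\operatorname{Var}\big(g_i(t)\,\big|\,g|_{\mathcal T}\big)\ge f_i(t)^2/\|f\|_{\mathcal H}^2. \tag{8}$$

A *pinning* $\pi=((t_a,i_a))_{a=1}^j$ consists of $j\ge0$ times $0<t_1<\dots<t_j<T$ and indices $i_a\in\{1,\dots,m\}$. We write $\int d\pi$ for summation over $j$ and the indices, together with integration over the times. By (8), the vector $g(\pi)=(g_{i_a}(t_a))_a$ has an invertible covariance matrix $\Sigma(\pi)$. Let $\gamma_{\pi,v}$ be the Gaussian conditional law of $g$ given $g(\pi)=v$. It is the translate of $\gamma_\pi:=\gamma_{\pi,0}$ by a function that depends linearly on $v$.

**Definition 2 (Shy sets [10]).** A subset of a Banach space is *shy* if it lies in a Borel set all of whose translates are null for one compactly supported Borel probability measure. Its complement is then called *prevalent*. □

Shy sets have empty interior. In finite dimensions they are the Lebesgue null sets.

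## III. Main Results

### A. The law of the optimal switching function

Set $K(\pi)=[K_{i_ai_b}(t_a,t_b)]_{a,b=1}^j$, with empty determinants equal to one. The following estimate shows where the condition $H<N$ comes from.

**Lemma 1 (Determinant estimate).** Under Assumptions 1–3, the function $\mathcal D(\pi)=|\det K(\pi)|/\sqrt{\det\Sigma(\pi)}$ satisfies $\int\mathcal D(\pi)\,d\pi<\infty$. □

*Proof.* Let $t_{j+1}=T$ and $h_b=t_{b+1}-t_b$. Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$, and define
$$\phi_b(t)=\Big(K_0(t,t_b)+\chi\big(\tfrac{t-t_b}{h_b}\big)V(t-t_b)\Big)e_{i_b}.$$
This function is smooth and agrees with $K(\cdot,t_b)e_{i_b}$ at every $t_a$. By (6), its derivative of order $l\le N+1$ is bounded by $c(1+h_b^{N-1-l})$ on $[t_b,t_{b+1}]$ and by $c$ elsewhere. Thus
$$\|\phi_b\|_{W^{N,2}}\le ch_b^{-1/2},\qquad\|\phi_b\|_{W^{N+1,2}}\le ch_b^{-3/2}.$$
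Since $H+\frac12\le N+\vartheta-\frac12$, interpolation gives $\|\phi_b\|_{\mathcal H}\le ch_b^{-\vartheta}$.

Let $\varrho_a\in\mathcal H$ represent the functional $f\mapsto f_{i_a}(t_a)$. The Gram matrix of the $\varrho_a$ is $\Sigma(\pi)$, and $K(\pi)=[\langle\varrho_a,\phi_b\rangle_{\mathcal H}]$. The Cauchy–Schwarz inequality for exterior products and Hadamard's inequality yield
$$\mathcal D(\pi)\le\prod_b\|\phi_b\|_{\mathcal H}\le c^j\prod_bh_b^{-\vartheta}.$$
By Dirichlet's integral, the pinnings with $j$ points contribute at most $c^j/\lfloor j(1-\vartheta)\rfloor!$. This is summable in $j$. ∎

**Theorem 1 (Transfer principle).** Let Assumptions 1–3 hold, and fix $x_0$ and $T$. Then the optimal input is a.s. unique. Moreover, if a Borel set $\mathcal N\subset C_T$ satisfies $\gamma_\pi(\mathcal N)=0$ for every pinning $\pi$, then the optimal switching function $s^\star$ satisfies $\mathbb P(s^\star\in\mathcal N)=0$. □

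*Proof.* Steps 1 and 2 reduce the problem to finite dimensions. Step 3 bounds the shift from $g$ to the switching function. Steps 4 and 5 change variables and pass to the limit.

*Step 1.* The optimal value $\mathcal V(g)=\min J$ is concave and continuous in $g$. For smooth $f$, consider the Borel set of those $g$ for which $\theta\mapsto\mathcal V(g+\theta f)$ is not differentiable at $0$. It meets each line in direction $f$ in a countable set. Since $f\in\mathcal H$, it has probability zero.

If the derivative exists, it equals $\langle f,u\rangle$ for every minimizer $u$. Taking countably many $f$ that are dense in $L^2$, we obtain a Borel set $\mathcal G\subset C_T$ of full probability on which the minimizer is unique. The set $\mathcal G$ does not depend on the law of $p$. By weak compactness, $g\mapsto s^\star$ is continuous on $\mathcal G$.

*Step 2.* For $h\in\{T2^{-l}:l\ge1\}$, let $\mathcal S_h$ be the space of $\mathbb R^m$-valued step functions with mesh $h$, and let $\mathsf P_h$ be the averaging projection onto it. For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, let $u^{\varepsilon,h}$ be a measurably selected minimizer of $J(u)+\frac\varepsilon2\langle u,u\rangle$ over the admissible $u\in\mathcal S_h$. With the projection $\Pi$ onto $\mathcal U$, the first-order condition is
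$$u^{\varepsilon,h}=\Pi\big(-\varepsilon^{-1}\mathsf P_hs^{\varepsilon,h}\big),\qquad s^{\varepsilon,h}:=g+\mathcal Ku^{\varepsilon,h}. \tag{9}$$
Comparison with $\mathsf P_hu_T^\star$ shows that $J(u^{\varepsilon,h})\to\min J$ as $(\varepsilon,h)\to0$. By Step 1, $s^{\varepsilon,h}\to s^\star$ in $C_T$ a.s.

*Step 3.* We show that $f=\mathcal Ku^{\varepsilon,h}$ satisfies
$$|\mathsf W(f)|+\tfrac12\|f\|_{\mathcal H}^2\le R_0\qquad\text{for all }\varepsilon,h, \tag{10}$$
with one a.s. finite random variable $R_0$. Here $\mathsf W(f)$ is defined by linearity on the finite-dimensional space $\mathcal Y=\mathcal K\mathcal S_h$, which lies in $\mathcal H$ by Lemma 2 in the Appendix.

Let $\psi_I$ be the Haar function with values $\pm1$ on the two halves of a dyadic interval $I$. Write $u_i^{\varepsilon,h}$ as its mean plus $\sum_Ia_{I,i}\psi_I$. Lemma 2, Gaussian tail bounds and the Borel–Cantelli lemma give
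$$\|\mathcal K(\psi_Ie_i)\|_{\mathcal H}+|\mathsf W(\mathcal K(\psi_Ie_i))|\le R(1+l)2^{-\alpha l}$$
for all $I$ of level $l$, where $\alpha>1$ if $H<1$, and $\alpha=1-\vartheta$ if $H\ge1$. As the means are bounded, it suffices to find $\eta<\alpha$ such that, uniformly in $\varepsilon$ and $h$,
$$\sum_{I\text{ of level }l}|a_{I,i}|\le R2^{\eta l}. \tag{11}$$

For $H<1$, take $\eta=1$. For $H\ge1$, rewrite (9) as
$$u_i^{\varepsilon,h}=\min\mathcal U_i+\int_{\mathcal U_i}1\big\{\mathsf P_h(s_i^{\varepsilon,h}+\varepsilon v)<0\big\}\,dv.$$
The Haar coefficient of the integrand on $I$ has modulus at most one. It vanishes unless $|I|>h$ and $s_i^{\varepsilon,h}+\varepsilon v$ has a zero in $I$. By (5), the functions $s_i^{\varepsilon,h}+\varepsilon v-g_i$ lie in a fixed ball of $C^N$. Lemma 3 in the Appendix and (7) therefore give (11).

*Step 4.* Decompose $g=g_\perp+w$, where $w$ is standard Gaussian in $\mathcal Y$, independent of $g_\perp$, and $\langle w,f\rangle_{\mathcal H}=\mathsf W(f)$ on $\mathcal Y$. For fixed $g_\perp$, define the Lipschitz map
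$$\Psi:\mathcal Y\to\mathcal Y,\qquad\Psi(w')=w'-\mathcal K\Pi\big(-\varepsilon^{-1}\mathsf P_h(g_\perp+w')\big).$$
By (9), $s^{\varepsilon,h}=g_\perp+w'$, where $w'=w+f$ solves $\Psi(w')=w$.

Let $\varphi$ be the standard Gaussian density on $\mathcal Y$ and let $L>0$. On $\{R_0\le L\}$, (10) gives $\varphi(w)\le e^L\varphi(w')$. For bounded continuous $F\ge0$ on $C_T$, the area formula [16] yields
$$\begin{aligned}\mathbb E\big[F(s^{\varepsilon,h})1_{\{R_0\le L\}}\,\big|\,g_\perp\big]&\le e^L\int_{\mathcal Y}\sum_{w'\in\Psi^{-1}(w)}F(g_\perp+w')\varphi(w')\,dw\\&=e^L\int_{\mathcal Y}F(g_\perp+w')\,|\det\Psi'(w')|\,\varphi(w')\,dw'.\end{aligned}$$

After averaging over $g_\perp$, the argument $g_\perp+w'$ in the last integral has the law of $g$, so we rename it $g$. Almost surely, no cell average of $g_i$ is an endpoint of $-\varepsilon\mathcal U_i$. By Sylvester's identity, the Jacobian then equals the determinant of $I+\varepsilon^{-1}1_{\mathcal F}\mathsf P_h\mathcal K$ on $\mathcal S_h$, where $\mathcal F=\{(t,i):\mathsf P_hg_i(t)\in-\varepsilon\mathcal U_i\}$. Expansion in principal minors gives
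$$\mathbb E\big[F(s^{\varepsilon,h})1_{\{R_0\le L\}}\big]\le e^L\!\int\!\varepsilon^{-j}|\det K^h(\pi)|\;\mathbb E\big[F(g)1\{(\mathsf P_hg)(\pi)\in-\varepsilon\mathcal U_\pi\}\big]\,d\pi. \tag{12}$$
Here $K^h$ is the kernel $K$ averaged over pairs of cells, and $\mathcal U_\pi=\prod_a\mathcal U_{i_a}$.

*Step 5.* As $h\to0$, we have $K^h\to K$ and $\mathsf P_hg\to g$ uniformly. By Hadamard's inequality, the integrand in (12) is at most $\|F\|_\infty(c/\varepsilon)^jj^{j/2}$. This bound is integrable, since the pinnings with $j$ points have volume $(mT)^j/j!$. Moreover, $\mathcal U_\pi$ is closed and the density of $g(\pi)$ is at most $(\det\Sigma(\pi))^{-1/2}$. By the reverse Fatou lemma, the upper limit of (12) as $h\to0$ is at most
$$e^L\int\mathcal D(\pi)\int_{\mathcal U_\pi}\Big(\int F\,d\gamma_{\pi,-\varepsilon v}\Big)\,dv\,d\pi.$$
Now let $\varepsilon\to0$. The bounds in the proof of Lemma 1 remain summable after multiplication by $\operatorname{vol}(\mathcal U_\pi)\le c^j$. Dominated convergence and Step 2 give
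$$\mathbb E\big[F(s^\star)1_{\{R_0\le L\}}\big]\le e^L\int\mathcal D(\pi)\operatorname{vol}(\mathcal U_\pi)\Big(\int F\,d\gamma_\pi\Big)\,d\pi.$$
Both sides integrate $F$ against finite Borel measures, so the inequality extends to $F=1_{\mathcal N}$. The right-hand side then vanishes, and $L\to\infty$ completes the proof. ∎

### B. Rough prices prevent exact turnpikes

For $f\in C_T$ and $\rho\ge0$, define the occupation function
$$\omega_f(\rho)=\rho+\sum_{i=1}^m\mu\{t\in[0,T]:|f_i(t)|\le\rho\}.$$
The next result is deterministic. It turns Osgood's uniqueness criterion into a condition on the time that the switching function spends near zero.

**Proposition 1 (Osgood condition ⇒ no merging).** Let Assumptions 1 and 2 hold. Suppose that $\mathcal{OCP}_T(x_0)$ has a unique optimal input and that
$$\int_0^{1/2}\frac{d\rho}{\omega_f(\rho)}=\infty \tag{13}$$
holds for $f=s^\star$. Then $\mathcal{OCP}_T(x_0)$ does not admit merging. □

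*Proof.* Let $(\zeta,u,s)$ be the optimal solution from $x_0$ and $(\zeta',u',s')$ an optimal solution from $x_0'$, with $x'(t_0)=x(t_0)$. By the principle of optimality, using $u$ before $t_0$ and $u'$ after $t_0$ is optimal from $x_0$. Uniqueness gives $u'=u$ on $[t_0,T]$, and hence $\zeta'(t_0)=\zeta(t_0)$. For $t\le t_0$ it follows that
$$s'(t)-s(t)=-\int_t^{t_0}V(t-\tau)\,(u'-u)(\tau)\,d\tau.$$

Since $N\ge2$, we have $\|V(t)\|\le c_1|t|$ on $[-T,T]$ for some $c_1>0$. Define
$$w(\theta)=c_1\int_0^\theta(\theta-\tau)\,\|(u'-u)(t_0-\tau)\|\,d\tau.$$
This function is nondecreasing, and $\|s'-s\|\le w(\theta)$ on $[t_0-\theta,t_0]$.

By (3), $u_i'\ne u_i$ requires $s_is_i'\le0$, and therefore $|s_i|\le|s_i'-s_i|$. Thus
$$\dot w(\theta)=c_1\int_{t_0-\theta}^{t_0}\|u'-u\|\,d\tau\le c\,\omega_s(w(\theta)).$$
If $w(t_0)>0$, then $\int_0^{w(t_0)}d\rho/\omega_s(\rho)\le ct_0$, contradicting (13). Hence $u'=u$ on $[0,t_0]$, and $x_0'=x_0$. ∎

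**Theorem 2 (Rough prices ⇒ no merging).** Let Assumptions 1–3 hold. For each $x_0$ and $T$, almost surely $\mathcal{OCP}_T(x_0)$ does not admit merging. In particular, almost surely the OCP has no exact turnpike. □

*Proof.* By Theorem 1 and Proposition 1, it suffices to prove (13) for $\gamma_\pi$-almost every $f$, for each pinning $\pi$. Condition (13) defines a Borel set, because $(f,\rho)\mapsto\omega_f(\rho)$ is upper semicontinuous.

Apply (8) to the polynomial $\prod_a(t-t_a)\,e_i$. Under $\gamma_\pi$, the Gaussian variable $f_i(t)$ then has standard deviation at least $c\prod_a|t-t_a|$, with $c$ depending on $\pi$. The zeros of this polynomial are simple. With $\phi(\rho)=\rho\log(1/\rho)$, we obtain for $0<\rho\le\frac12$
$$\int\omega_f(\rho)\,d\gamma_\pi(f)\le\rho+m\int_0^T\min\Big\{1,\frac{c\rho}{\prod_a|t-t_a|}\Big\}\,dt\le c\,\phi(\rho).$$

Set
$$I_\varepsilon=\int_\varepsilon^{1/2}\frac{d\rho}{\phi(\rho)},\qquad Y_\varepsilon(f)=\frac1{I_\varepsilon}\int_\varepsilon^{1/2}\frac{\omega_f(\rho)}{\phi(\rho)^2}\,d\rho.$$
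Then $I_\varepsilon\to\infty$ as $\varepsilon\to0$, while $Y_\varepsilon$ has bounded mean. By Fatou's lemma, $\liminf_{\varepsilon\to0}Y_\varepsilon(f)<\infty$ for $\gamma_\pi$-almost every $f$. The Cauchy–Schwarz inequality gives $\int_\varepsilon^{1/2}d\rho/\omega_f\ge I_\varepsilon/Y_\varepsilon(f)$, which proves (13).

For the last assertion, apply the first one to a fixed $x_0\in\mathcal X_0$ and all $T\in\mathbb N$. ∎

The result also has a form that involves no stochastic price model.

**Corollary 1 (Exact turnpikes are shy below $C^N$).** Let Assumptions 1 and 2 hold, and let $0<\beta<N$. The prices for which the OCP has an exact turnpike form a shy subset of $C^\beta([0,\infty),\mathbb R^m)$. For each $x_0$ and $T$, so do the prices for which $\mathcal{OCP}_T(x_0)$ admits merging. □

*Proof.* Let $\mathcal N_T$ be the set of prices for which $g\notin\mathcal G$, or for which $s^\star$ violates (13). It is Borel by Step 1 of Theorem 1. By Proposition 1, it contains all prices that admit merging. For $x_0\in\mathcal X_0$, the union $\bigcup_{T\in\mathbb N}\mathcal N_T$ contains all prices with an exact turnpike.

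Choose $\beta<\beta'<H<N$ with $H$ so close to $\beta$ that (7) holds. Let $\xi(t)=e^{-t}\xi^0(t)$, where $\xi^0$ has independent Matérn components of smoothness $H$. Then Assumption 3 holds for every $p_0\in C^\beta$. The proof of Theorem 2 gives $\mathbb P(p_0+\xi\in\mathcal N_T)=0$ for all $p_0$ and $T$.

By stationarity, $\sup_{l\in\mathbb N\cup\{0\}}e^{l/2}\|\xi\|_{C^{\beta'}([l,l+1])}$ has finite expectation. By the Arzelà–Ascoli theorem, the closed balls of this norm are compact in $C^\beta([0,\infty))$. The law of $\xi$, conditioned on such a ball of positive probability, is the measure required in Definition 2. ∎

### C. A converse result for smooth prices

We now show that the bound $\beta<N$ cannot be improved for the following class of problems.

**Assumption 4.**

(i) There is a symmetric $X\succeq0$ with $S=B^\top X$ and $\tilde Q:=Q-A^\top X-XA\succeq0$.

(ii) The matrix $\Lambda$ is invertible, and $\varsigma D-M$ has no eigenvalue on the imaginary axis. □

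Under (i), every solution of (4) satisfies
$$\frac d{dt}\big[x^\top(\lambda+Xx)\big]=v^\top y-x^\top\tilde Qx. \tag{14}$$
Moreover, the substitution $\lambda\mapsto\lambda+Xx$ shows that (4) has the transfer function
$$\Phi(\varsigma)=G(-\varsigma)^\top\tilde Q\,G(\varsigma),\qquad G(\varsigma)=(\varsigma I-A)^{-1}B.$$
Let $k$ be the least positive integer with $\tilde Q^{1/2}A^{k-1}B\ne0$. Expanding $\Phi$ at infinity gives
$$N=2k,\qquad(-1)^k\Lambda=(A^{k-1}B)^\top\tilde Q\,A^{k-1}B. \tag{15}$$
Under (ii), the last matrix is positive definite.

The cost $J$ is then strictly convex. Indeed, (14) gives
$$\langle v,\mathcal Kv\rangle=x(T)^\top Xx(T)+\int_0^Tx^\top\tilde Qx\,dt\ge0.$$
If this vanishes, differentiating $\tilde Q^{1/2}x=0$ exactly $k$ times expresses $v$ as a linear function of $x$. Since $x(0)=0$, we get $v=0$. Thus (3) has exactly one solution for each initial state, and this solution is optimal.

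We also use the Byrnes–Isidori normal form, see, e.g., [17]. Since $\Lambda$ is invertible, there are linear coordinates $(y,\dots,y^{(N-1)},\theta)$ for $\zeta$, with $\theta\in\mathbb R^{2n-mN}$, in which (4) becomes
$$y^{(N)}=\Lambda v+\mathbf C\mathbf A^N\zeta,\qquad\dot\theta=Z\theta+Yy. \tag{16}$$
The eigenvalues of $Z$ are the finite eigenvalues of the pencil.

If $mN<2n$, singular arcs thus form a family with $2n-mN$ parameters, so being singular does not by itself place a solution on the turnpike. For this reason we argue directly instead of invoking [1, Thm. 2].

**Theorem 3 (Sharpness of the threshold).** Let Assumptions 1, 2 and 4 hold. There are $\nu<\infty$ and an open ball $\mathcal O\subset C^N([0,\infty),\mathbb R^m)$, whose center lies in every $C^\beta$, such that the following holds for all $p\in\mathcal O$ and $x_0\in\mathcal X_0$.

(i) For all $T$, $\mu\{t\in[0,T]:s^\star(t)\neq0\}\le\nu$.

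(ii) For all $T>\nu$, $\mathcal{OCP}_T(x_0)$ admits merging.

(iii) If $mN=2n$, that is, if the pencil has no finite eigenvalues, the OCP has an exact turnpike.

In particular, for $\beta\ge N$ the corresponding sets of prices have interior points in $C^\beta$ and are not shy. □

*Proof.* Step 1 constructs a reference arc. Steps 2 and 3 prove (i) and (iii), and Step 4 proves (ii).

*Step 1.* Let $u^0$ be the center of $\mathcal U$. Since $A$ is Hurwitz, the differential equation in (3) with $u=u^0$ has a solution $\zeta^0$ that is bounded on $[0,\infty)$ together with all its derivatives. Put $p^0=-\mathbf C\zeta^0$.

Given $p\in C^N$, prescribe $y=p^0-p$ in (16). As $Z$ has no imaginary eigenvalues, there is a solution with $\|\theta\|_\infty\le c\|y\|_\infty$. Hence $\|\zeta\|_\infty+\|v\|_\infty\le c\|p-p^0\|_{C^N}$. The pair $(\bar\zeta,\bar u)=(\zeta^0+\zeta,u^0+v)$ solves the differential equation in (3), and $\mathbf C\bar\zeta+p=0$.

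Choose $\delta>0$ and a ball $\mathcal O$ around $p^0$ such that $\bar u$ stays in $\mathcal U$, at distance at least $2\delta$ from its boundary.

*Step 2.* Let $(\zeta,v)$ now denote the optimal solution minus $(\bar\zeta,\bar u)$. It solves (4) with $y=s^\star$. Since $A$ is Hurwitz, it is bounded uniformly in $T$, $x_0\in\mathcal X_0$ and $p\in\mathcal O$. The minimum condition in (3), followed by integration of (14), gives
$$v^\top y\le-2\delta\|y\|,\qquad\int_0^T\|y\|\,dt\le c. \tag{17}$$

*Step 3.* Consider an interval on which
$$\|\Lambda^{-1}\mathbf C\mathbf A^N\zeta\|\le\delta. \tag{18}$$
There, (16) and (17) imply $y^\top\Lambda^{-1}y^{(N)}\le-\delta\|y\|$. By Lemma 4 in the Appendix, there is a uniform $\tau_0$ such that (18) on $[t-\tau_0-1,t+\tau_0+1]$ forces $y=0$ on $[t-1,t+1]$.

To verify (18), integrate the stable part of $\theta$ forward and its unstable part backward. Whenever $[t-L,t+L]\subset[0,T]$, this gives
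$$\|\theta(t)\|\le ce^{-L/c}+c\int_{t-L}^{t+L}\|y\|\,d\tau.$$
By (19) in the Appendix, $y,\dots,y^{(N-1)}$ are small wherever the local integral of $\|y\|$ is small. Hence there are uniform constants $L,\eta>0$ such that (18) holds on $[t-\tau_0-1,t+\tau_0+1]$ whenever
$$[t-L,t+L]\subset[0,T],\qquad\int_{t-L}^{t+L}\|y\|\,d\tau\le\eta.$$

Call such times $t$ *good*. By (17) and Fubini's theorem, the remaining times have measure at most $\nu:=2L(1+c/\eta)$. This proves (i).

If $mN=2n$, there is no variable $\theta$. Then $\zeta=0$ and $v=0$ a.e. near each good time, which proves (iii).

*Step 4.* Let $T>\nu$ and let $t_1$ be a good time. On $[t_1-1,t_1]$ we have $s^\star=0$. By (16) and (18), $u_T^\star$ has distance at least $\delta$ from the boundary of $\mathcal U$ there. We construct a second solution of the PMP that joins the optimal one at $t_1$.

For $h,\varepsilon\in(0,1]$, let $I=[t_1-h,t_1]$. For any $v$ such that $u_T^\star+v$ takes values in $\mathcal U$, consider (16) on $I$ with the boundary conditions
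$$\begin{aligned}&\theta(t_1)=0,\qquad y^{(a)}(t_1)=0\quad(0\le a<k),\\&y(t_1-h)=\varepsilon h^Ne_1,\qquad y^{(a)}(t_1-h)=0\quad(1\le a<k).\end{aligned}$$
By scaling, the solution of $y^{(N)}=f$ with these data satisfies $\|y^{(a)}\|_\infty\le ch^{N-a}(\|f\|_\infty+1)$. For small $h$, the contraction principle therefore gives a unique solution of (16), and $\|\zeta\|_\infty\le ch$.

By compactness and uniqueness, $v\mapsto y$ is continuous from the weak $L^2$ topology to the uniform one. The Kakutani–Fan fixed point theorem thus provides a $v$ such that $u_T^\star(t)+v(t)$ minimizes $u^\top y(t)$ over $\mathcal U$ for a.e. $t\in I$. Then $v^\top y\le-\delta\|y\|$.

Fix $h$, independently of $\varepsilon$, so small that $y^\top\Lambda^{-1}y^{(N)}\le-\frac\delta2\|y\|$. The monotone function $P$ of Lemma 4 satisfies $P(t_1)=0$ and $P(t_1-h)\le c\varepsilon$. For small $\varepsilon$, that lemma shows that $y$ vanishes near $t_1$. Hence $\zeta(t_1)=0$.

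Add $(\zeta,v)$ to the optimal solution on $I$, and leave it unchanged on $[t_1,T]$. The PMP is a differential inclusion whose right-hand side is upper semicontinuous, has compact convex values, and grows linearly. The new solution can therefore be continued backward to time $0$ [18]. It solves (3) for some initial state $x_0'$, and so it is optimal.

Its switching function differs from $s^\star$ at $t_1-h$. By uniqueness, $x_0'\ne x_0$, which proves (ii). ∎

**Remark 1 (Approximate turnpikes survive).** Let Assumption 4(i) hold and let $p$ be any continuous price. Along a sequence $T\to\infty$, the optimal solutions from one initial state converge, locally uniformly in $\zeta$ and weakly in $u$. The limit $(\bar\zeta,\bar u)$ is bounded and satisfies (3) on $[0,\infty)$ without the terminal condition. Its difference to any optimal solution satisfies $v^\top y\le0$. Thus (14) gives
$$\int_0^T\|\tilde Q^{1/2}(x_T^\star-\bar x)\|^2\,dt\le c$$
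uniformly in $T$ and $x_0\in\mathcal X_0$. Rough prices destroy exactness but leave this integral turnpike property intact. □

## IV. Examples

Since $A$ is Hurwitz and $\det(\varsigma D-M)=\pm\det(\varsigma I-\mathbf A)\det\Phi(\varsigma)$, the spectral condition in Assumption 4 means that $\Phi$ is invertible on the imaginary axis.

*Temperature-dependent production cost.* Consider any DHN with $S=B^\top$ and $Q\succeq0$. This includes the 15-vertex example of [1]. With $X=I$, mass conservation gives $\tilde Q=Q-A-A^\top\succ0$. Hence $N=2$, and Assumption 4 holds.

On long horizons, merging thus occurs for an open set of prices with a Lipschitz derivative. For every $\beta<2$, it occurs only for a shy set of $C^\beta$ prices. Independent Ornstein–Uhlenbeck fluctuations of the producer prices, of any positive amplitude, exclude it almost surely.

*Remote temperature penalties.* Let $S=0$, and let $Q\succeq0$ be diagonal and nonzero. Let $d_\star$ be the length of a shortest directed path from a producer to a vertex $i$ with $Q_{ii}>0$. The off-diagonal entries of $A$ are nonnegative. Hence $(A^a)_{ij}$ vanishes when $a$ is less than the distance from $j$ to $i$, and is positive when $a$ equals that distance. With $X=0$, (15) gives
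$$N=2d_\star+2.$$
Each edge between the producers and the nearest penalized vertex thus adds two derivatives to the range in Corollary 1.

In particular, consider the ring $1\to2\to\dots\to n\to1$, $n\ge2$, with mass flow $q$, one producer at vertex $1$, and $Q=e_ne_n^\top$. Then $N=2n$, and $e_n^\top G(\varsigma)=q^{n-1}/\det(\varsigma I-A)$ has no zeros. Assumption 4 holds and $mN=2n$. By Corollary 1 and Theorem 3, the prices with an exact turnpike are shy in $C^\beta$ if and only if $\beta<2n$.

## V. Conclusions and Outlook

We have studied how exact turnpikes in DHN operation depend on the smoothness of prices. For optimality systems of order $2\le N<\infty$, almost every $C^\beta$ price with $\beta<N$ admits no exact turnpike, whether singular or bang-bang. Under Assumption 4, this threshold is sharp for merging. It is also sharp for exactness if the pencil has no finite eigenvalues. For rough prices, predictive control analyses should therefore rely on approximate turnpikes.

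Several questions remain open. The null set in Theorem 2 depends on the initial state and the horizon, and we do not know whether it can be chosen uniformly. We have also not treated the critical Gaussian case $H=N$, a single random price shared by several producers, or sharpness when $\Lambda$ is singular.

## Appendix

**Lemma 2 (Haar estimates).** Under Assumptions 1–3, $\mathcal K$ maps step functions into $\mathcal H$. For dyadic $I$ of level $l$, we have $\|\mathcal K(\psi_Ie_i)\|_{\mathcal H}\le c2^{-\alpha l}$ with $\alpha=1-\vartheta$. If $H<1$, this also holds with $\alpha=\min\{\frac32,2-H\}>1$. □

*Proof.* Let $v=\psi_Ie_i$ and $\sigma=\vartheta-\frac12\in[0,\frac12)$. By (5) and interpolation, $\mathcal K:W^{\sigma,2}\to W^{N+\sigma,2}\subset\mathcal H$ is bounded. Step functions lie in $W^{\sigma,2}$, and scaling gives $\|v\|_{W^{\sigma,2}}\le c|I|^{1/2-\sigma}$. This proves the first two claims.

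The primitive of $v$ is supported in $I$ and has $L^2$ norm at most $|I|^{3/2}$. Integrating by parts in the formulas for $\lambda(0)$ and $\zeta(t)$ gives $\|\zeta\|_{L^2}\le c|I|^{3/2}$. Since $N\ge2$, (5) yields
$$\|\mathcal Kv\|_{W^{1,2}}\le c|I|^{3/2},\qquad\|\mathcal Kv\|_{W^{2,2}}\le c|I|^{1/2}.$$
Interpolation proves the last claim. ∎

The next lemma is in the spirit of the restriction theorems for fractional Brownian motion in [19].

**Lemma 3 (Uniformly few zeros).** Let Assumptions 1–3 hold with $H\ge1$. Let $\eta>N(H-\beta)/(N-\beta)$ and $c_0>0$. There is an a.s. finite $R$ such that, for all $i$, all $l$ and all scalar $f$ with $\|f\|_{C^N}\le c_0$, at most $R2^{\eta l}$ dyadic intervals of level $l$ contain a zero of $g_i+f$. □

*Proof.* Put $\theta=\beta/N$ and choose $\varepsilon$ with $H-\beta<\varepsilon<\eta(1-\theta)$.

*Step 1.* The Taylor polynomials of order $N-1$ of all admissible $f$ form a bounded subset of an $N$-dimensional space. Choose a $2^{-\beta l}$-net $\mathcal Q_l$ of this set in the uniform norm, with at most $c2^{N\beta l}$ elements. For $\phi\in\mathcal Q_l$, let $n_\phi$ count the left endpoints $t$ of level-$l$ intervals at which $|g_i(t)+\phi(t)|\le l2^{-\beta l}$.

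Apply (8) to a bump function of width $\rho$. Conditionally on values of $g$ at distance at least $\rho$ from $t$, the variable $g_i(t)$ has standard deviation at least $c\rho^H$. Successive conditioning and $H\ge1$ give, for each integer $b\ge1$,
$$\mathbb E\binom{n_\phi}{b}\le2^l\Big(cl2^{-\beta l}\sum_{j=1}^{2^l}(j2^{-l})^{-H}\Big)^{b-1}\le2^l\big(cl^22^{(H-\beta)l}\big)^{b-1}.$$
Since $\varepsilon>H-\beta$ and $b$ is arbitrary, $\mathbb P(n_\phi>2^{\varepsilon l})$ decays faster than any power of $2^{-l}$. By the Borel–Cantelli lemma, a.s. $n_\phi\le2^{\varepsilon l}$ for all large $l$ and all $\phi\in\mathcal Q_l$.

*Step 2.* Call a dyadic interval *rich* if it contains at least $N$ zeros of $g_i+f$. Let $F_l$ be the number of rich intervals of level $l$. On each of them, Rolle's theorem gives $|g_i+f|\le R2^{-\beta l}$.

On an interval of level $\lceil\theta l\rceil$, the function $f$ is within $c2^{-\beta l}$ of a single $\phi\in\mathcal Q_l$. For large $l$, this interval therefore contains at most $n_\phi$ rich intervals of level $l$. Ancestors of rich intervals are rich. Hence, beyond a random level that does not depend on $f$,
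$$F_l\le2^{\varepsilon l}F_{\lceil\theta l\rceil}.$$
As $\varepsilon+\eta\theta<\eta$, induction gives $F_l\le R2^{\eta l}$.

*Step 3.* A level-$l$ interval that is not rich lies in a maximal non-rich dyadic interval of level at most $l$. There are at most $1+2\sum_{l'<l}F_{l'}$ of these. Each contains fewer than $N$ zeros, and each zero lies in at most two level-$l$ intervals. Adding $F_l$ proves the claim. ∎

**Lemma 4 (Vanishing in finite time).** Let $N=2k$, $(-1)^k\Lambda\succ0$ and $\delta>0$. On a compact interval, let $y\in C^N$ satisfy $\|y^{(N)}\|\le c_0$ and $y^\top\Lambda^{-1}y^{(N)}\le-\delta\|y\|$ a.e. Then
$$P=\sum_{a=0}^{k-1}(-1)^a\,(y^{(a)})^\top\Lambda^{-1}y^{(N-1-a)}$$
satisfies $\dot P\le-\delta\|y\|$ and $\mu\{P\ne0\}\le c\|P\|_\infty^{1/(N+1)}$, where $c$ depends only on $N,\Lambda,\delta,c_0$. In particular, $y$ vanishes outside an initial and a final segment, each of length at most $c\|P\|_\infty^{1/(N+1)}$. □

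*Proof.* The derivative of $P$ telescopes to
$$\dot P=y^\top\Lambda^{-1}y^{(N)}-(-1)^k(y^{(k)})^\top\Lambda^{-1}y^{(k)}\le-\delta\|y\|.$$
On a subinterval $I$ of length $h$, Taylor's formula and the equivalence of norms on polynomials give
$$\sup_I\|y^{(a)}\|\le c\Big(h^{-a-1}\int_I\|y\|\,dt+h^{N-a}\|y^{(N)}\|_\infty\Big),\qquad a<N. \tag{19}$$

If $\int_I\|y\|\,dt\le h^{N+1}$, then (19) implies $|P|\le c_2h^{N+1}$ on $I$, for a constant $c_2$. Therefore $P$ drops by at least $\delta h^{N+1}$ across any interval of length $h$ on which $|P|>c_2h^{N+1}$.

Since $P$ is monotone, the set $\{c_2h^{N+1}<|P|\le c_2(2h)^{N+1}\}$ has measure at most $ch$. Summing over $h=2^l$, $l\in\mathbb Z$, with $c_2h^{N+1}<\|P\|_\infty$ gives the bound on $\mu\{P\ne0\}$. Finally, $\{P=0\}$ is an interval, and $y=0$ in its interior because $\dot P\le-\delta\|y\|$. ∎
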